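\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Iw}{\mathcal{I}^{\omega}}
\newcommand{\CR}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wl}{\underline{\omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\title{The price of a finite forecast in under-frequency regulation\\
of fully actuated, linearized power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

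\begin{document}
\maketitle

\begin{abstract}
This paper determines how much more effort a predictive controller needs than
a clairvoyant one to keep bus frequencies above a hard lower limit. We
consider linearized swing dynamics with an unconstrained actuator at every
bus, quadratic effort weighted by inverse damping, and exact forecasts over a
horizon $T$. Let $N\ge2$ be the total damping divided by the least damping of
a protected bus, which is the number of buses when damping is uniform, and let
$\tau$ bound the inertia-to-damping ratios. In the worst case over networks,
the optimal competitive ratio is $\Theta(\sqrt N+N^{1/4}\tau/T)$. If
$T\ge\tau$ and the algebraic connectivity is at least $\mu$, the worst case is
$\Theta(1+\sqrt N/(1+\mu T))$. Without inertia, the worst case over all
networks is exactly $(1+\sqrt N)/2$ for every horizon. A feedback law with one
broadcast signal and no forecast then attains it, whereas the pointwise
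minimal safe input has ratio $N$. The three worst-case lower bounds also hold
for nonlinear power flows. The upper bounds extend to them, up to an explicit
factor, when angle excursions and the optimal effort are small.
\end{abstract}

\noindent\textit{Keywords:} Transient frequency, predictive control, hard
constraints, competitive ratio, fundamental limitations.

\section{Introduction}

A power network whose frequency falls below a prescribed limit risks load
shedding and generator trips, and decreasing inertia makes this limit harder
to respect \citep{Milano}. Fast actuators can enforce it, but their reserves
are costly. Acting ahead of a disturbance and sharing the response among buses
both lower the cost. This leads to the question studied here: how close to the
least possible effort can a controller come when it sees only a finite
distance into the future?

\textit{Literature review:} \citet{ZC19} give a distributed feedback law that
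keeps frequencies in a safe interval. To reduce its effort, \citet{ZC21}
minimize a quadratic input cost over a receding horizon, either centrally or
by regions. They prove safety and stability, compare the costs of these
designs in simulation, and leave the loss of optimality and its dependence on
the network for future study. Recent local safety filters come with bounds on
their distance to an ideal pointwise filter \citep{DA26,AD26}. Pointwise
minimality does not imply minimal cumulative effort, however, and the bound
that \citet{Aut26} obtain for a non-myopic filter depends on slack variables
observed along the trajectory. \citet{Martyr} compare grid controllers
numerically with a clairvoyant one.

Optimal competitive ratios are known for unconstrained linear-quadratic
control \citep{GH21,SLH22}. For online optimization with switching costs,
\citet{Goel19} and \citet{Shi20} obtain dimension-free ratios when the state
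cost is strongly convex. The optimal ratio in the former work has the same
form $(1+\sqrt{\cdot}\,)/2$ as our exact constant. \citet{Lin22} bound the
additive regret of constrained model predictive control, for sufficiently long
horizons and under assumptions on the active constraints. In frequency
containment there is no state cost, the optimal effort may be arbitrarily
small, and all buses may be at their limit at once. To our knowledge, no bound
on the ratio of actual to optimal effort that holds for all disturbances was
known for this problem.

We use several ideas that have precedents. Passivity yields explicit optimal
controllers for unconstrained networks \citep{Pates}. Averaging feasible plans
is a standard device in online optimization \citep{Lin12}, and online
selection from nested convex sets has been studied with path length as the
cost \citep{Bansal}. Broadcasting one aggregate signal is the architecture of
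\citet{DG17} for secondary control.

\textit{Statement of contribution:} We study the minimum-effort problem of
\citet{ZC21} for the linearized dynamics, with a lower frequency limit, an
unconstrained actuator at every bus, effort weights inverse to the damping,
and exact forecasts. We determine, up to universal constants, the best
guarantee that any controller can offer in the worst case over networks
(Theorem~\ref{thm:main}). In terms of the network size $N\ge2$, the inertial
time constant $\tau$, and the horizon $T$, it is $\sqrt N+N^{1/4}\tau/T$. For
$T\ge\tau$ and algebraic connectivity at least $\mu$, it is
$1+\sqrt N/(1+\mu T)$. A centralized receding-horizon controller achieves
these orders. It meets the same limit as the clairvoyant benchmark, with no
safety margin granted to either. For networks without inertia we find the
exact value $(1+\sqrt N)/2$ and attain it with a broadcast feedback law
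(Theorem~\ref{thm:broadcast}). Section~\ref{sec:nonlinear} carries these lower
bounds over to the nonlinear model and gives a small-signal version of the
upper bounds. It also shows that, in the linearized model, two-sided limits at
two buses rule out any finite ratio.

The square root has a simple origin. A bus held at the frequency limit cannot
slow down. If its angle is ahead of the optimal one, the only remedy is to
speed up the rest of the network. Balancing the cost of tolerating the angle
error against the cost of moving $N$ buses gives $\sqrt N$.

\section{Problem statement}\label{sec:problem}

Here we describe the network, the admissible controllers, and the measure of
performance.\footnote{We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$
and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2$, and
$\|\cdot\|_t$ for the norm of $L^2(0,t)$. The vector of ones is $\ones$ and
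the first coordinate vector is $\mathbf e_1$. Inequalities between signals
hold almost everywhere, and minima and maxima of vectors are componentwise.
The letter $K$ denotes a universal constant that may change from line to line,
and $a\asymp b$ means $b/K\le a\le Kb$.} Let a connected graph on $n\ge2$
buses have incidence matrix $D$ and diagonal susceptance matrix $Y_b$. Bus $i$
has inertia $M_i\ge0$ and damping $E_i>0$, collected in diagonal matrices $M$
and $E$. The line angles $\lambda$ and frequency deviations $\omega$ obey
\begin{equation}\label{eq:swing}
 \dot\lambda=D\omega,\qquad
 M\dot\omega=-E\omega-D^TY_b\sin\lambda+p+u,
\end{equation}
where $p$ is the power injection and $u$ is the control. The network starts at
an operating point, $\lambda(0)=\lambda^\infty$ and $M\omega(0)=0$, with
$|\lambda^\infty_k|<\pi/2$ on every line $k$. We call the diagonal entries of
$W\triangleq Y_b\diag(\cos\lambda^\infty)$ the line weights. The
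\emph{linearized model} replaces $Y_b\sin\lambda$ by
$Y_b\sin\lambda^\infty+W(\lambda-\lambda^\infty)$. We use it until
Section~\ref{sec:nonlinear}.

\begin{assumption}[Full actuation and exact forecasts]\label{as:main}
The signals $p$ and $u$ range over $L^2_{\rm loc}([0,\infty);\real^n)$. A
controller with horizon $T\ge0$ is any map $p\mapsto u$ for which $u$ on
$[0,t]$ is determined by $p$ on $[0,t+T]$, for every $t$.
\end{assumption}

This assumption holds throughout. It allows nonlinear, dynamic, and
centralized controllers that know the network, and it includes state feedback.
We ask two things of a controller.

\emph{Safety requirement:} Given a limit $\wl<0$ and a nonempty set $\Iw$ of
protected buses, an input is \emph{safe} for $p$ if $\omega_i(t)\ge\wl$ for
all $i\in\Iw$ and $t\ge0$. The controller must return a safe input for every
$p$.

\emph{Effort requirement:} Define the effort and the clairvoyant optimum by
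\[
 J(u)\triangleq\int_0^\infty\sum_{i=1}^n\frac{u_i(t)^2}{E_i}\,dt,\qquad
 J^*(p)\triangleq\inf\{J(u)\mid u\text{ is safe for }p\}.
\]
The \emph{ratio} of a controller is the least $C\in[0,\infty]$ such that
$J(u)\le CJ^*(p)$ whenever $J^*(p)<\infty$. It should be as small as possible.
We denote by $\CR(T)$ the infimum of the ratios of all safe controllers with
horizon $T$ on the given network.

The weights $1/E_i$ price each input relative to the size of its bus. Other
weights $c_i>0$ change every ratio by a factor of at most
$\max_ic_iE_i/\min_ic_iE_i$. We impose the sign and deadband constraints that
\citet{ZC21} use for stability on neither the controller nor the benchmark.
Convergence will follow from finite effort.

Label the buses so that bus $1$ has the least damping in $\Iw$, and set
\[
 N\triangleq\frac{1}{E_1}\sum_{i=1}^nE_i,\qquad
 H\triangleq E^{-1}M,\qquad
 L\triangleq E^{-1/2}D^TWDE^{-1/2}.
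\]
Let $\tau\ge0$ be an upper bound on the entries of $H$, and let
$0=\mu_1<\mu_2\le\dots\le\mu_n$ be the eigenvalues of $L$. We refer to $\mu_2$
as the algebraic connectivity. For fixed $E$ and $\Iw$, define
$\CR^*(\tau,T)$ as the supremum of $\CR(T)$ over all connected graphs,
positive line weights, and inertias with $M_i\le\tau E_i$. Define
$\CR^*(\tau,T,\mu)$ in the same way, with the added condition $\mu_2\ge\mu$.
Our goal is to determine these two quantities.

\section{Open-loop analysis}

We first rewrite safety as a moving lower bound on the output of a passive
system. We then derive lower bounds on the ratio from suitably chosen
trajectories, and estimate the cost of switching from one trajectory to
another. The controller of Section~\ref{sec:central} is built from such
switches.

\subsection{Deviation from the free response}

Let $(\lambda^0,\omega^0)$ be the \emph{free response}, that is, the solution
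with $u=0$. Put
\[
 y\triangleq E^{1/2}(\omega-\omega^0),\qquad
 v\triangleq E^{-1/2}u,\qquad
 \ell\triangleq E^{1/2}(\wl\ones-\omega^0).
\]
Then $J(u)=\|v\|^2$, safety reads $y_i\ge\ell_i$ for $i\in\Iw$, and
\begin{equation}\label{eq:dev}
 \dot\theta=y,\qquad H\dot y+y+L\theta=v,
\end{equation}
with $\theta(0)=0$ and $Hy(0)=0$. We write $y=Gv$. Every
$\omega^0\in L^2_{\rm loc}$ with $M\omega^0\in H^1_{\rm loc}$ and
$M\omega^0(0)=0$ is the free response to some $p$, which can be read off the
swing equation. Moreover, $p$ and $\ell$ determine each other on every
interval $[0,t]$.

The kernel of $L$ is spanned by the unit vector
$r\triangleq E^{1/2}\ones/|E^{1/2}\ones|$, and we let $P\triangleq I-rr^T$.
The size of the network enters through
\begin{equation}\label{eq:r}
 r_i\ge r_1=N^{-1/2}\qquad\text{for all }i\in\Iw.
\end{equation}

\begin{lemma}[Energy estimates]\label{lem:energy}
The dynamics of $(P\theta,Hy)$ in \eqref{eq:dev} is exponentially stable. For
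every input $v$ and every $t\ge0$, the solution from rest satisfies
\begin{enumerate}
\item $\|v-2y\|_t\le\|v\|_t$, $\|y\|_t\le\|v\|_t$, and $\|v-y\|_t\le\|v\|_t$;
\item $y(t)^THy(t)+\theta(t)^TL\theta(t)\le\frac12\|v\|_t^2$;
\item $\|L^{1/2}\theta\|_t\le(\mu_2^{-1/2}+\tau^{1/2})\|v\|_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The energy $V=\frac12y^THy+\frac12\theta^TL\theta$ satisfies
$\dot V=v^Ty-|y|^2$. When $v=0$, a trajectory with $y\equiv0$ has $L\theta=0$.
LaSalle's principle and linearity therefore give exponential stability.
Integrating $\dot V$ yields
\[
 \|v-2y\|_t^2+4V(t)=\|v\|_t^2 .
\]
This proves (ii) and the first bound in (i). The other two bounds follow
because $y$ and $v-y$ equal $\frac12(v\mp(v-2y))$.

By causality it suffices to prove (iii) on $[0,\infty)$ for $v\in L^2$.
Multiply \eqref{eq:dev} by $P\theta$ and integrate by parts to obtain
\[
 \|L^{1/2}\theta\|^2=\ip{P\theta}{v-y}+\ip{Py}{Hy}
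 \le\mu_2^{-1/2}\|L^{1/2}\theta\|\,\|v\|+\tau\|v\|^2 .
\]
Solving this quadratic inequality gives (iii).
\end{proof}

\subsection{Limits imposed by a finite forecast}

A controller with finite ratio must remain idle as long as its forecast is
compatible with a safe free response. During that time the clairvoyant
controller can prepare. The next result turns any such preparation into a
lower bound.

\begin{lemma}[Lower bound from one trajectory]\label{lem:lower}
Let $(\theta,y,v)$ solve \eqref{eq:dev} on $\real$, with
$\theta,y\in L^2(-\infty,0)$ and $v\in L^2(\real)$. Suppose that $v=0$ on
$(T,\infty)$ and $y_1\le0$ on $[0,T]$. For $\beta>0$, define
\[
 x\triangleq(\beta H+I+L/\beta)^{-1}\mathbf e_1,\qquad
 \Gamma\triangleq\int_0^\infty e^{-\beta t}y_1(t)\,dt .
\]
If $\Gamma>0$, then
\begin{equation}\label{eq:lower}
 \CR(T)\ge e^{-2\beta T}+\frac{2\beta\,\Gamma^2}{|x|^2\|v\|^2}.
\end{equation}
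\end{lemma}

\begin{proof}
Multiplying $\theta$ by a smooth cutoff in the distant past changes $\|v\|$
arbitrarily little and changes nothing for $t\ge0$. After a shift of time, we
may thus assume that $\theta=0$ up to time $1$ and that the window $[0,T]$ has
become $[t_0,t_0+T]$, with $t_0>1$.

Let $w(t)=xe^{-\beta(t-t_0)}$ for $t\ge t_0$ and $w(t)=0$ before. Then
$\|w\|^2=|x|^2/(2\beta)$. The transfer matrix $(sH+I+L/s)^{-1}$ of $G$ is
symmetric, so every $\tilde v\in L^2$ that vanishes on $[0,t_0]$ satisfies
\begin{equation}\label{eq:laplace}
 \int_{t_0}^\infty e^{-\beta(t-t_0)}(G\tilde v)_1(t)\,dt=\ip{w}{\tilde v}.
\end{equation}
Let $w_T$ be the restriction of $w$ to $(t_0+T,\infty)$, and set
\[
 c=\|v\|^2/\Gamma,\qquad v^*=v+cw_T,\qquad y^*=Gv^* .
\]

We construct two disturbances. On $[0,1]$ both have
$\omega^0(t)=t\wl\ones$. For $t\ge1$, the first has $\ell=\min\{y^*,0\}$. The
second has the same $\ell$, except that $\ell_1=y_1^*$ for $t\ge t_0$. Since
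$y_1^*=y_1\le0$ on $[t_0,t_0+T]$, both have the regularity required of a free
response, and they agree up to time $t_0+T$. The first has $J^*=0$. The input
$v^*$ is safe for the second.

A safe controller with finite ratio returns the zero input for the first
disturbance. Its input $\tilde v$ for the second therefore vanishes on
$[0,t_0]$ and belongs to $L^2$. Safety gives $(G\tilde v)_1\ge y_1^*$ after
$t_0$. Applying \eqref{eq:laplace} to $\tilde v$ and to $w_T$, we get
$\|w\|\,\|\tilde v\|\ge\Gamma+c\|w_T\|^2$. As $v$ and $w_T$ have disjoint
supports,
\[
 \frac{\|\tilde v\|^2}{\|v^*\|^2}
 \ge\frac{(\Gamma+c\|w_T\|^2)^2}{\|w\|^2(\|v\|^2+c^2\|w_T\|^2)}
 =\frac{\|w_T\|^2}{\|w\|^2}+\frac{\Gamma^2}{\|w\|^2\|v\|^2},
\]
which is the right-hand side of \eqref{eq:lower}.
\end{proof}

We apply the lemma to three preparations. The first is a slow shift of angles,
the second is an oscillation near its turning point, and the third is a shift
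that is held during the whole forecast window.

\begin{proposition}[Lower bounds on the ratio]\label{prop:lower}
Fix $E$ and $\Iw$.
\begin{enumerate}
\item For every connected graph, every $M$, and every $T\ge0$, the supremum of
$\CR(T)$ over the line weights is at least $(1+\sqrt N)/2$.
\item If $N\ge2$ and $0<T\le\tau/4$, there is a network with $H=\tau I$ and
$\CR(T)\ge N^{1/4}\tau/(400\,T)$.
\item If $N\ge2$, $T\ge\tau$, $\mu>0$, and $\mu T\le\sqrt N$, there is a
network with $H=\tau I$, $\mu_2=\mu_n=\mu$, and
$\CR(T)\ge\sqrt N/(140(2+\mu T))$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), fix line weights with matrix $L_0$, and let
$x_0=(I+L_0/\sqrt N)^{-1}\mathbf e_1$ and $Q=x_0^TL_0x_0$. Note that $Q>0$.
The curve $\Theta(s)=-e^{sL_0}Px_0$, $s\le0$, has
$\|\Theta'+L_0\Theta\|^2=2Q$. Given $\delta>0$, modify it smoothly near $s=0$
so that $\Theta(0)=-Px_0$, $\Theta'(0)=0$, and
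$\|\Theta'+L_0\Theta\|^2\le(2+\delta)Q$.

Now take $L=\epsilon L_0$ and $\beta=\epsilon\sqrt N$. Let
$\theta(t)=\Theta(\epsilon t)$ for $t\le0$, hold $\theta$ constant on $[0,T]$,
and apply no input afterwards. The Laplace transform of the free motion from
$\theta(T)=-Px_0$ gives $\Gamma=e^{-\beta T}x^TL_0x_0/\sqrt N$. Hence, as
$\epsilon\to0$,
\[
 x\to x_0,\qquad \Gamma\to Q/\sqrt N,\qquad
 \|v\|^2\le\epsilon(2+\delta)Q+O(\epsilon^2).
\]
Letting $\epsilon\to0$ and then $\delta\to0$ in \eqref{eq:lower} shows that
the supremum is at least
\begin{equation}\label{eq:shape}
 1+\frac{Q}{\sqrt N|x_0|^2}=\frac{\mathbf e_1^Tx_0}{|x_0|^2}.
\end{equation}

It remains to choose $L_0$. Consider the components of the graph with bus $1$
removed. Give the lines between bus $1$ and each component a total weight
equal to the total damping of that component, and let all other weights tend
to infinity. The vector $z=E^{-1/2}x_0$ minimizes
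\[
 z^TEz+N^{-1/2}z^TD^TWDz-2\sqrt{E_1}\,z_1 .
\]
It therefore converges to the minimizer among vectors that are constant on
each component. The optimality conditions for that minimizer give $z_j=bz_1$
for $j\neq1$, with $b=1/(1+\sqrt N)$, and
$\sqrt{E_1}\,z_1=1/(1+(N-1)b)$. Thus \eqref{eq:shape} converges to
\[
 \frac{1+(N-1)b}{1+(N-1)b^2}=\frac{1+\sqrt N}{2}.
\]

For (ii) and (iii), take $H=\tau I$ and the complete graph with weights
$\mu E_iE_j/\sum_kE_k$, so that $L=\mu P$. Let $\alpha^2=1-1/N\ge1/2$ with
$\alpha>0$, and let $\phi=P\mathbf e_1/\alpha$. This is a unit vector with
$\phi_1=\alpha$, and
\begin{equation}\label{eq:xnorm}
 |x|^2=\frac{1}{N(1+\tau\beta)^2}
 +\frac{\alpha^2\beta^2}{(\tau\beta^2+\beta+\mu)^2}.
\end{equation}
Let $\psi$ solve $\tau\ddot\psi+\dot\psi+\mu\psi=0$ with $\psi(0)=1$ and
$\tau\dot\psi(0)=0$. The energy balance and the Laplace transform give
\[
 |\psi|\le1,\qquad \int_0^\infty\dot\psi^2dt=\frac\mu2,\qquad
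 -\int_0^\infty e^{-\beta t}\dot\psi\,dt=\frac{\mu}{\tau\beta^2+\beta+\mu}.
\]
The time-reversed motion $\theta(t)=-\psi(-t)\phi$, $t\le0$, has input $v=2y$
and hence effort $2\mu$.

In (ii), set $\Omega=1/(4T)$, $\mu=\tau\Omega^2$, and
$\beta=\Omega N^{-1/4}$, and use $\theta(t)=-\psi(|t-T|)\phi$. Then
$\|v\|^2=2\mu$. On $[0,T]$ we have $-\Omega^2t\le\dot\psi(t)\le0$. The left
inequality follows from $\tau\ddot\psi+\dot\psi\ge-\mu$, and the right one
holds because $\dot\psi$ has no zero in $(0,\pi/\Omega)$. In particular,
$y_1\le0$ on $[0,T]$. Since $\tau\Omega\ge1$, both $\tau\beta^2$ and $\beta$
are at most $\mu$. Therefore
\[
 \Gamma\ge\alpha\Big(\frac{e^{-1/4}}{3}-\frac{\Omega^2T^2}{2}\Big)
 \ge\frac\alpha5,\qquad
 |x|^2\le\frac1{N\tau^2\beta^2}+\frac{\beta^2}{\mu^2}
 =\frac{2}{\sqrt N\tau\mu}.
\]
By \eqref{eq:lower},
$\CR(T)\ge\alpha^2\beta\tau\sqrt N/50\ge N^{1/4}\tau/(400\,T)$.

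In (iii), set $\beta=\mu/\sqrt N$. Use $\theta(t)=-\psi(-t)\phi$ for $t\le0$,
$\theta(t)=-\phi$ on $[0,T]$, and $\theta(t)=-\psi(t-T)\phi$ afterwards. Then
$\|v\|^2=\mu(2+\mu T)$. From $\tau\beta\le\beta T\le1$ we get
$\Gamma\ge\alpha/(3e)$, and \eqref{eq:xnorm} gives $|x|^2\le2/N$. By
\eqref{eq:lower}, $\CR(T)\ge\alpha^2\sqrt N/(9e^2(2+\mu T))$, and
$18e^2<140$.
\end{proof}

\subsection{Switching between trajectories}\label{sec:switch}

A convex combination of two safe frequency trajectories is safe, even with
time-varying weights. Blending frequencies, however, leaves a permanent angle
error, and holding that error costs infinite effort. We remove it with a
correction $\eta$. The correction may violate the limit, so the controller
will also add the common-mode signal $\sqrt N|\eta|\,r$. This is why $\eta$ is
weighted by $N$ in the estimates below.

Fix $T>0$ and a switching time $t_0\ge0$. Let $\chi$ equal $0$ before $t_0$
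and $1$ after $t_0+T/2$, with $\dot\chi(t)=(4/T)\sin^2(2\pi(t-t_0)/T)$ in
between. Then $\|\dot\chi\|^2=3/T$ and $\int|\ddot\chi|=8/T$. Define
\[
 \varrho\triangleq\tau/T,\qquad m\triangleq\tau\sqrt N,\qquad
 d(\mu)\triangleq\sqrt{N+2m\mu}.
\]
Given $v\in L^2$ with response $(\theta,y)$, let $\xi$ and $\zeta$ solve, from
rest,
\begin{equation}\label{eq:filter}
 \dot\xi=\dot\chi P\theta,\qquad
 m\ddot\zeta+d(L)\dot\zeta+L\zeta=L\xi .
\end{equation}
The \emph{switching operator} at time $t_0$ is the linear map $Sv=(f,h,\eta)$,
where
\[
 \eta\triangleq\dot\zeta,\qquad h\triangleq L(\zeta-\xi),\qquad
 f\triangleq\chi v+\dot\chi Hy+H\dot\eta+\eta .
\]

Our estimates treat eigenvalues below and above a threshold $\Lambda>0$
differently. Let
\begin{align*}
 X_{\rm lo}&\triangleq
 \Big(\frac{d(\Lambda)^2+m\Lambda}{4d(\Lambda)}\Big)^{1/2}
 \text{ if }\Lambda>\mu_2,\quad\text{and }X_{\rm lo}\triangleq0
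 \text{ otherwise},\\
 X_{\rm hi}&\triangleq
 \Big(\frac{27(1+\varrho)d(\Lambda)}{\Lambda T}\Big)^{1/2}+\sqrt{3\varrho},
 \qquad X\triangleq X_{\rm lo}+X_{\rm hi},
\end{align*}
and
\begin{equation}\label{eq:B}
 B_1\triangleq1+\sqrt{3\varrho/2}+X/\sqrt N,\qquad
 B_2\triangleq\sqrt2X,\qquad
 B_3\triangleq\min\{X,\tfrac12\sqrt{\tau\Lambda}+X_{\rm hi}\}.
\end{equation}

\begin{lemma}[Cost of a switch]\label{lem:switch}
The signals $(f,h,\eta)=Sv$ vanish on $[0,t_0]$ and satisfy $r^Th=0$ and
\begin{equation}\label{eq:switch}
 G(f+h)=\chi\,Gv+\eta .
\end{equation}
Moreover, for every $\Lambda>0$,
\[
 \|f\|\le B_1\|v\|,\qquad
 (\|h\|^2+N\|\eta\|^2)^{1/2}\le B_2\|v\|,\qquad
 m\|\dot\eta\|\le B_3\|v\| .
\]
\end{lemma}

\begin{proof}
The first two claims follow from the definitions. Integration by parts gives
$L\int_0^t(\chi y+\eta)=\chi L\theta+h$. Substituting $\chi y+\eta$ for the
output in \eqref{eq:dev} then gives the input $f+h$, which proves
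\eqref{eq:switch}.

Put $g=\dot\chi P\theta$. On an eigenspace of $L$ with eigenvalue $\mu>0$,
write $d=d(\mu)$ and $\Delta(s)=ms^2+ds+\mu$. The transfer functions from $g$
to $\eta$ and to $-h$ are $\mu/\Delta(s)$ and
\[
 A_\mu(s)\triangleq\mu(ms+d)/\Delta(s),
\]
respectively. They are stable, and by the choice of $d$,
\[
 |\Delta(j\nu)|^2=\mu^2+N\nu^2+m^2\nu^4\qquad(\nu\in\real).
\]
Since $d^2\ge N$, Parseval's identity shows that, on each eigenspace,
\begin{equation}\label{eq:eta-h}
 N\|\eta\|^2+m^2\|\dot\eta\|^2\le\|h\|^2 .
\end{equation}
Also, $2m\mu\nu^2\le\mu^2+m^2\nu^4$ implies
\begin{equation}\label{eq:hinf}
 |\nu A_\mu(j\nu)|^2\le2\mu^2 .
\end{equation}
Recall that the impulse response of a stable function
$(b_1s+b_0)/(a_2s^2+a_1s+a_0)$ has squared norm
$(a_0b_1^2+a_2b_0^2)/(2a_0a_1a_2)$. For $A_\mu$ this is $\mu\kappa(\mu)$,
where
\[
 \kappa(\mu)\triangleq\frac{d^2+m\mu}{2d}=\frac{3d-N/d}{4}.
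\]
For the transfer function $m\mu s/\Delta(s)$ from $g$ to $m\dot\eta$, it is
$m\mu^2/(2d)\le\tau\mu^2/2$. Both values remain valid when $m=0$. The function
$\kappa$ is nondecreasing and $\kappa\le3d/4$, while $d(\mu)/\mu$ is
decreasing.

We use the subscripts lo and hi for the spectral projections of $L$ onto
$(0,\Lambda)$ and $[\Lambda,\infty)$. For the low part, Minkowski's integral
inequality, $\int\dot\chi=1$, and Lemma~\ref{lem:energy}(ii) give
\[
 \|h_{\rm lo}\|\le\int\dot\chi\,
 \big(\kappa(\Lambda)\,\theta_{\rm lo}^TL\theta_{\rm lo}\big)^{1/2}dt
 \le X_{\rm lo}\|v\| .
\]
The same argument gives
$m\|\dot\eta_{\rm lo}\|\le\frac12\sqrt{\tau\Lambda}\,\|v\|$.

For the high part, use \eqref{eq:dev} to write
\[
 Lg=g_0+\dot g_1,\qquad
 g_0=\dot\chi(v-y)+\ddot\chi Hy,\qquad g_1=-\dot\chi Hy .
\]
By Lemma~\ref{lem:energy}, $\|v-y\|\le\|v\|$ and
$|Hy(t)|^2\le\tau\|v\|^2/2$. Hence
\[
 \int|g_0|\,dt\le\frac{\sqrt3+\sqrt{32\varrho}}{\sqrt T}\|v\|
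 \le6\sqrt{\frac{1+\varrho}{T}}\,\|v\|,\qquad
 \|g_1\|\le\sqrt{3\varrho/2}\,\|v\| .
\]
On each eigenspace, $-h$ is the response of $A_\mu/\mu$ to $g_0+\dot g_1$. For
$\mu\ge\Lambda$, the impulse response of $A_\mu/\mu$ has squared norm
$\kappa(\mu)/\mu\le3d(\Lambda)/(4\Lambda)$. Applying Minkowski's inequality to
$g_0$ and \eqref{eq:hinf} to $\dot g_1$ yields
\[
 \|h_{\rm hi}\|\le\Big(\frac{3d(\Lambda)}{4\Lambda}\Big)^{1/2}
 \int|g_0|\,dt+\sqrt2\|g_1\|\le X_{\rm hi}\|v\| .
\]

Thus $\|h\|\le X\|v\|$. The bounds with $B_2$ and $B_3$ now follow from
\eqref{eq:eta-h} and the estimate of $m\dot\eta_{\rm lo}$. Finally,
$\ip{H\dot\eta}{\eta}=0$, so
$\|H\dot\eta+\eta\|^2\le\tau^2\|\dot\eta\|^2+\|\eta\|^2\le\|h\|^2/N$. Together
with the estimate of $g_1$, this gives the bound on $f$.
\end{proof}

\section{From centralized receding-horizon control to broadcast feedback}

This section matches the lower bounds with two controllers. The first is
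centralized, uses the forecast, and applies to every network. The second
applies to networks without inertia, needs one aggregate signal and no
forecast, and attains the exact worst-case constant.

\subsection{Centralized control with order-optimal effort}\label{sec:central}

The controller maintains a \emph{plan}. This is an input on all of
$[0,\infty)$ that, had it been applied from time $0$, would be safe up to the
end of the current forecast. When the forecast advances, the controller
selects a new plan and switches to it. The corrections caused by successive
switches overlap in time, so their costs cannot simply be added. The following
selection rule makes all switches together obey the bound that holds for a
single one.

\begin{lemma}[Selection from nested convex sets]\label{lem:select}
Let $\mathcal H$ and $\mathcal Z$ be real Hilbert spaces. Let
$S_k:\mathcal H\to\mathcal Z$, $k\ge0$, be linear with $\|S_k\|\le B$, and let
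$C>B^2$. Let $\mathcal H=\F_0\supseteq\F_1\supseteq\cdots$ be nonempty,
closed, and convex. Set $v^0=0$ and $Z_0=0$. For each $k\ge1$ there is a
unique $v^k\in\F_k$ such that
\begin{subequations}\label{eq:select}
\begin{gather}
 Z_k=Z_{k-1}+S_{k-1}(v^k-v^{k-1}),\label{eq:select-a}\\
 \ip{Cv^k-S_k^*Z_k}{v-v^k}\ge0\qquad\text{for all }v\in\F_k.\label{eq:select-b}
\end{gather}
\end{subequations}
For every $k\ge0$ and $v\in\F_k$,
\begin{equation}\label{eq:invariant}
 \|Z_k+S_k(v-v^k)\|^2\le C\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We use the theorem of \citet{LS67}. If $A$ is a bounded linear operator with
$\ip{Az}{z}\ge c\|z\|^2$ for some $c>0$, and $\F$ is nonempty, closed, and
convex, then for every $b$ there is a unique $z\in\F$ with
$\ip{Az-b}{v-z}\ge0$ for all $v\in\F$. Substituting \eqref{eq:select-a} into
\eqref{eq:select-b} gives a problem of this form, with
$A=CI-S_k^*S_{k-1}$ and $c=C-B^2$.

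We prove \eqref{eq:invariant} by induction. It holds for $k=0$ because
$\|S_0\|^2\le C$. Suppose it holds for $k-1$. Evaluating it at
$v^k\in\F_k\subseteq\F_{k-1}$ gives $\|Z_k\|^2\le C\|v^k\|^2$. For $v\in\F_k$
and $\delta=v-v^k$, it follows from \eqref{eq:select-b} that
\begin{align*}
 \|Z_k+S_k\delta\|^2&=\|Z_k\|^2+2\ip{S_k^*Z_k}{\delta}+\|S_k\delta\|^2\\
 &\le C\|v^k\|^2+2C\ip{v^k}{\delta}+C\|\delta\|^2=C\|v\|^2 .\qedhere
\end{align*}
\end{proof}

We now define the controller. Fix $\Lambda>0$, let $B=B_1+B_2+B_3$ with the
constants in \eqref{eq:B}, and choose $C>B^2$. Take $\mathcal H=L^2$, and let
$\mathcal Z$ be the Hilbert space of triples with norm
\begin{equation}\label{eq:norm}
 \|(f,h,\eta)\|^2\triangleq B\Big(\frac{\|f\|^2}{B_1}
 +\frac{\|h\|^2+N\|\eta\|^2}{B_2}+\frac{m^2\|\dot\eta\|^2}{B_3}\Big).
\end{equation}
Let $t_k=kT/2$. For $k\ge1$, let $S_k$ be the switching operator at time
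$t_k$, with ramp $\chi_k$, and let
\[
 \F_k\triangleq\{v\in L^2\mid (Gv)_i\ge\ell_i\text{ on }[0,t_{k+1}]
 \text{ for all }i\in\Iw\}.
\]
Let $S_0v=(v,0,0)$ and $\chi_0\equiv1$, so that \eqref{eq:switch} also holds
for $k=0$.

At time $t_{k-1}$ the forecast determines $\F_k$. The controller solves
\eqref{eq:select}, writes $Z_k=(f,h,\eta)$, and on $[t_{k-1},t_k]$ applies
\begin{equation}\label{eq:controller}
 u=E^{1/2}\big(f+h+ar+\dot aHr\big),\qquad a\triangleq\sqrt N\,|\eta| .
\end{equation}

\begin{theorem}[Centralized control with safety and bounded effort]
\label{thm:central}
Consider any network in the linearized model and any $T>0$. The controller
\eqref{eq:controller} is well defined and safe, has horizon $T$, and has ratio
at most $C$. If $J^*(p)<\infty$, then $\lambda-\lambda^0\to0$ and
$M(\omega-\omega^0)\to0$. Each of the following bounds holds for a suitable
choice of $\Lambda$ and $C$:
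\begin{enumerate}
\item $C\le K(\sqrt N+N^{1/4}\tau/T)$;
\item $C\le(1+K\sqrt\varepsilon)\sqrt N/2$, provided that
$\varepsilon\triangleq(1+\tau/T)N^{-1/4}\le1$;
\item $\sqrt C\le1+K\sqrt{(\tau+\sqrt N/\mu_2)/T}$, provided that $T\ge\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sets $\F_k$ are nested, closed, and convex. They are nonempty because the
output $y=\max\{\ell,0\}$ is produced on $[0,t_{k+1}]$ by a square-integrable
input. Indeed, at each bus with inertia, $\ell_i\in H^1_{\rm loc}$ and
$\ell_i(0)<0$. Lemma~\ref{lem:switch} gives $\|S_k\|\le B$ for $k\ge1$, and
$B_1\ge1$ gives $\|S_0\|\le B$. Hence Lemma~\ref{lem:select} applies.

The outputs of $S_k$ vanish on $[0,t_k]$, so later updates do not change $Z_k$
there. Therefore \eqref{eq:controller}, evaluated with $Z_k$, describes the
applied input on all of $[0,t_k]$. On that interval $a$ is absolutely
continuous, with $a(0)=0$ and $|\dot a|\le\sqrt N|\dot\eta|$.

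We next prove safety. Since $Lr=0$, the input $ar+\dot aHr$ produces the
output $ar$. By \eqref{eq:switch} and summation by parts, on $[0,t_k]$ we have
\[
 y=\sum_{j=1}^k\chi_{j-1}G(v^j-v^{j-1})+\eta+ar
  =\sum_{j=1}^k(\chi_{j-1}-\chi_j)Gv^j+\eta+\sqrt N|\eta|\,r .
\]
The weights $\chi_{j-1}-\chi_j$ are nonnegative and sum to one. The $j$th
weight vanishes after $t_{j+1}$, and $v^j\in\F_j$. Thus the $i$th entry of the
sum is at least $\ell_i$ for $i\in\Iw$. By \eqref{eq:r},
$\eta_i+\sqrt N|\eta|r_i\ge0$. Hence $y_i\ge\ell_i$.

For the effort, note that $h$ is orthogonal to $r$ and $|Hr|\le\tau$. It
follows that
\[
 \|E^{-1/2}u\|_{t_k}\le\|f\|_{t_k}
 +\big(\|h\|_{t_k}^2+N\|\eta\|_{t_k}^2\big)^{1/2}+m\|\dot\eta\|_{t_k}.
\]
By the Cauchy--Schwarz inequality, the right-hand side is at most the norm
\eqref{eq:norm} of $Z_k$ with all integrals restricted to $[0,t_k]$. Every
safe $v^*\in L^2$ lies in $\F_k$, and $Z_k$ coincides with
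$Z_k+S_k(v^*-v^k)$ on $[0,t_k]$. So \eqref{eq:invariant} gives
$\|E^{-1/2}u\|_{t_k}^2\le C\|v^*\|^2$. Letting $k\to\infty$ and minimizing
over $v^*$ proves $J(u)\le CJ^*(p)$. The convergence claim follows from
Lemma~\ref{lem:energy}, since the state of an exponentially stable linear
system with input in $L^2$ tends to zero.

It remains to estimate $B$, since $C$ may be taken arbitrarily close to $B^2$.
We use repeatedly that $1+\varrho=\varepsilon N^{1/4}\le\varepsilon\sqrt N$.

For (i), take $\Lambda=(1+\varrho)/T$. Then $m\Lambda\le\varepsilon^2N$, so
$d(\Lambda)\le(1+2\varepsilon)\sqrt N$. Consequently
$X^2\le K(d(\Lambda)+\varrho)\le K(1+\varepsilon)\sqrt N$, and
$B^2\le K(1+\varepsilon)\sqrt N\le K(\sqrt N+N^{1/4}\varrho)$.

For (ii), take $\Lambda=(1+\varrho)/(\varepsilon T)$. Then
$\tau\Lambda\le\varepsilon\sqrt N$, $m\Lambda\le\varepsilon N$, and
$\sqrt N\le d(\Lambda)\le(1+\varepsilon)\sqrt N$. Therefore
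\[
 X_{\rm lo}^2\le(1+2\varepsilon)\sqrt N/4,\qquad
 \max\{X_{\rm hi},B_1,B_3\}\le K\sqrt\varepsilon\,N^{1/4},
\]
and $B\le(1+K\sqrt\varepsilon)N^{1/4}/\sqrt2$.

For (iii), take $\Lambda=\mu_2$, so that $X_{\rm lo}=0$. We have
$\varrho\le1$ and
\[
 d(\mu_2)/\mu_2\le\sqrt N/\mu_2+(2\tau\sqrt N/\mu_2)^{1/2}
 \le2(\tau+\sqrt N/\mu_2).
\]
Hence $X$, $B_1-1$, $B_2$, and $B_3$ are all at most
$K\sqrt{(\tau+\sqrt N/\mu_2)/T}$.
\end{proof}

Combining the two sides gives our main result.

\begin{theorem}[The price of a finite forecast]\label{thm:main}
Consider the linearized model under Assumption~\ref{as:main}, with $N\ge2$,
$\tau\ge0$, and $T>0$. Then
\[
 \CR^*(\tau,T)\asymp\sqrt N+N^{1/4}\frac{\tau}{T}.
\]
If $\varepsilon=(1+\tau/T)N^{-1/4}\le1$, then more precisely
\[
 \frac{1+\sqrt N}{2}\le\CR^*(\tau,T)\le(1+K\sqrt\varepsilon)\frac{\sqrt N}{2}.
\]
If $T\ge\tau$, then for every $\mu>0$,
\[
 \CR^*(\tau,T,\mu)\asymp1+\frac{\sqrt N}{1+\mu T}.
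\]
\end{theorem}

\begin{proof}
The first two upper bounds are Theorem~\ref{thm:central}(i) and (ii).
Proposition~\ref{prop:lower}(i) gives the lower bound $(1+\sqrt N)/2$. For
$T>\tau/4$ this also proves the first lower bound, because then
$N^{1/4}\tau/T\le4\sqrt N$. For $T\le\tau/4$, combine it with
Proposition~\ref{prop:lower}(ii).

For the last statement, Theorem~\ref{thm:central}(i) and (iii) give the upper
bound $K\min\{\sqrt N,\,1+\sqrt N/(\mu T)\}$, which has the stated order. A
ratio is never below $1$, and this settles the lower bound when
$\mu T>\sqrt N$. Otherwise, use Proposition~\ref{prop:lower}(iii) as well.
\end{proof}

\begin{remark}[Length of the horizon]
Over all networks, a horizon longer than $\tau N^{-1/4}$ improves the
guarantee by at most a constant factor. For fixed $\tau$ and $T$, the best
guarantee is asymptotic to $\sqrt N/2$ as $N\to\infty$. On each given network,
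$\CR(T)\to1$ as $T\to\infty$, but the horizon required can be far longer than
the natural time constants. The networks of
Proposition~\ref{prop:lower}(iii) have poles that depend only on $\tau$ and
$\mu$, and yet a ratio bounded in $N$ requires $T$ of order $\sqrt N/\mu$.
\end{remark}

\begin{remark}[Implementation]
Each update solves a strongly monotone affine variational inequality in
function space, and the plans extend back to time $0$.
Theorem~\ref{thm:central} shows what the available information permits. It
makes no claim about computational cost or about forecast errors.
\end{remark}

\subsection{Broadcast control of networks without inertia}

Suppose now that $M=0$. Then $E_i\omega_i=F_i+u_i$, where $F_i$ is the
injection $p_i$ minus the power leaving bus $i$ through its lines. This
quantity is local to the bus. For a gain $k\ge0$, consider the feedback
\begin{equation}\label{eq:broadcast}
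 u_i=z_i+E_i\sigma,\qquad
 z_i=\begin{cases}\max\{0,E_i(\wl-\sigma)-F_i\},&i\in\Iw,\\
 0,&i\notin\Iw,\end{cases}\qquad
 \sigma=k\,\frac{\sum_jz_j}{\sum_jE_j}.
\end{equation}
Each protected bus supplies its remaining deficit $z_i$, and every bus
responds to the broadcast signal $\sigma$. For $k=0$ there is no
communication, and $u$ is the smallest input that is safe at the current
instant.

\begin{theorem}[Exact ratios without inertia]\label{thm:broadcast}
Consider the linearized model with $M=0$. The feedback \eqref{eq:broadcast} is
well posed and safe, and has horizon $0$. On every network,
\begin{enumerate}
\item for $k=\sqrt N$, its ratio is at most $(1+\sqrt N)/2$;
\item for $k=0$, its ratio is exactly $N$.
\end{enumerate}
Consequently, $\CR^*(0,T)=(1+\sqrt N)/2$ for every $T\ge0$.
\end{theorem}

\begin{proof}
The sum $\sum_jz_j$ is nonincreasing in $\sigma$ and Lipschitz in
$(\sigma,F)$. The equation for $\sigma$ therefore has a unique solution, which
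is Lipschitz in $F$, and the closed loop has a unique global trajectory. For
$i\in\Iw$ we have $\omega_i\ge\wl$, with equality whenever $z_i>0$.

Let $q=E^{-1/2}z$. Then $v=q+k(r^Tq)r$. Since $H=0$, we have
$y=Gq+k(r^Tq)r$ and $r^TGq=r^Tq$. Work in $L^2(0,t)$ for a fixed $t$, and put
\[
 U=\|r^Tq\|_t^2,\qquad Q=\ip{q}{Gq}.
\]
By Lemma~\ref{lem:energy}(i), $I-2G$ is a contraction, and hence so is its
adjoint. Expanding these two facts gives $\|Gq\|_t^2\le Q$ and
$\|G^*q\|_t^2\le Q$.

Let $v^*$ be safe. Wherever $q_i>0$ we have $y_i=\ell_i\le(Gv^*)_i$. Thus
$\ip{q}{y}\le\ip{q}{Gv^*}$, which yields
\begin{equation}\label{eq:key}
 Q+kU\le\sqrt Q\,\|v^*\|_t .
\end{equation}
The vector $q$ is nonnegative and supported on $\Iw$, so \eqref{eq:r} gives
$|q|\le\sum_iq_i\le\sqrt N\,r^Tq$. Therefore
\[
 \|v\|_t^2=\|q\|_t^2+(2k+k^2)U\le(N+2k+k^2)U .
\]

For $k=\sqrt N$, inequality \eqref{eq:key} gives
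$\sqrt NU\le\|v^*\|_t^2/4$. Hence
\[
 \|v\|_t^2\le\frac{2N+2\sqrt N}{4\sqrt N}\|v^*\|_t^2
 =\frac{1+\sqrt N}{2}\|v^*\|_t^2,
\]
which proves (i). For $k=0$, it gives $U\le\|Gq\|_t^2\le Q\le\|v^*\|_t^2$, so
the ratio is at most $N$.

To see that this value is attained, let $\iota$ be the indicator function of
$[0,t]$ and choose the disturbance with $\ell=G(\iota\mathbf e_1)$. The input
$v=\iota\mathbf e_1$ solves the closed-loop equations for $k=0$ and has effort
$t$. The step response of $G$ is $s\mapsto e^{-Ls}$, so
$\ell=r_1\iota r+\delta$ with $\|\delta\|$ bounded independently of $t$. By
\eqref{eq:r}, the input $v^*=(r_1\iota+\sqrt N|\delta|)r$ is safe. Its norm is
at most $\sqrt{t/N}+\sqrt N\|\delta\|$. Letting $t\to\infty$ proves (ii).

The last claim follows from (i) and Proposition~\ref{prop:lower}(i).
\end{proof}

For example, take $39$ buses with equal damping and no inertia. One broadcast
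signal lowers the guarantee from $39$ to less than $3.63$. In the worst case
over line weights, no finite forecast and no further communication improves on
the broadcast law.

\section{Nonlinear flows and upper frequency limits}\label{sec:nonlinear}

We finally examine two restrictions of the model, starting with the
linearization. For the nonlinear system \eqref{eq:swing}, define the free
response, safety, $J^*$, and the ratio as before. For $\gamma>0$, let
\[
 c(\gamma)\triangleq\max_k\max_{|s-\lambda^\infty_k|\le2\gamma}
 \Big|\frac{\cos s}{\cos\lambda_k^\infty}-1\Big|,\qquad
 \rho\triangleq c(\gamma)\sqrt{\mu_n}\,(\mu_2^{-1/2}+\tau^{1/2}),\qquad
 \bar v\triangleq\gamma\sqrt{2w_{\min}},
\]
where $w_{\min}$ is the least line weight. On a given network, $\rho\to0$ as
$\gamma\to0$.

\begin{proposition}[Transfer to the nonlinear swing equations]
\label{prop:nonlinear}\leavevmode
\begin{enumerate}
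\item Lemma~\ref{lem:lower} holds for \eqref{eq:swing}. Hence so do
Proposition~\ref{prop:lower} and the lower bounds of Theorem~\ref{thm:main}.
\item Every safe controller for the linearized model with horizon $T$ and
ratio $C<\infty$ yields a controller for \eqref{eq:swing} that has horizon $T$
and is safe for every $p$. If $\rho<1$, the free line angles stay within
$\gamma$ of $\lambda^\infty$ on every line, and
$CJ^*(p)<(1-\rho)^2\bar v^2$, then this controller satisfies
\[
 J(u)\le C\Big(\frac{1+\rho}{1-\rho}\Big)^2J^*(p).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Define $y$, $\theta$, and $\ell$ relative to the nonlinear free response, and
now define $v$ by \eqref{eq:dev}. Then
$\lambda=\lambda^0+DE^{-1/2}\theta$ and $E^{-1/2}u=v+R$, where
\[
 R=E^{-1/2}D^T\big(Y_b(\sin\lambda-\sin\lambda^0)-W(\lambda-\lambda^0)\big).
\]
Suppose the free line angles stay within $\gamma$ of $\lambda^\infty$. If
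$\|v\|_t\le\bar v$, then Lemma~\ref{lem:energy}(ii) gives
$|\lambda_k-\lambda_k^0|\le\gamma$ on $[0,t]$. The mean value theorem gives
$|R|\le c(\gamma)\sqrt{\mu_n}\,|L^{1/2}\theta|$ there, and
Lemma~\ref{lem:energy}(iii) yields
\begin{equation}\label{eq:compare}
 (1-\rho)\|v\|_t\le\|E^{-1/2}u\|_t\le(1+\rho)\|v\|_t .
\end{equation}
If $\rho<1$ and $J(u)<(1-\rho)^2\bar v^2$, then \eqref{eq:compare} prevents
the continuous function $t\mapsto\|v\|_t$ from reaching $\bar v$. Thus
\eqref{eq:compare} holds for all $t$ under this condition as well.

For (ii), run the linear controller on $\ell$ to obtain $v$ and $\theta$, and
apply $u=E^{1/2}(v+R)$. By uniqueness of solutions, the nonlinear system
follows exactly this $\theta$, so it is safe. Take any safe $u^*$ with
$CJ(u^*)<(1-\rho)^2\bar v^2$. Its associated $v^*$ is safe for $\ell$ in the
linear model. Since $C\ge1$, inequality \eqref{eq:compare} applies to $u^*$
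and gives
\[
 \|v\|\le\sqrt C\|v^*\|\le\sqrt{CJ(u^*)}/(1-\rho)<\bar v .
\]
Applying \eqref{eq:compare} to $u$ and minimizing over $u^*$ proves the bound.

For (i), consider a safe controller for \eqref{eq:swing} with finite ratio,
and choose $\gamma$ so that $\rho<1$. In the proof of Lemma~\ref{lem:lower},
multiply $v^*$, and both signals $\ell$ for $t\ge1$, by a number $\delta>0$.
These signals are integrable, and the initial ramp has $D\omega^0=0$. The free
line angles therefore differ from $\lambda^\infty$ by $O(\delta)$. For small
$\delta$, inequality \eqref{eq:compare} applies to the benchmark and gives
$J^*=O(\delta^2)$. It then applies to the controller too. The controller is
again idle on $[0,t_0]$, and the rest of that proof is unchanged. Its ratio is
thus at least $((1-\rho)/(1+\rho))^2$ times the right-hand side of
\eqref{eq:lower}. Now let $\gamma\to0$.
\end{proof}

The second restriction is the absence of an upper limit $\bar\omega>0$. In the
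linearized model, Lemma~\ref{lem:energy}(ii) shows that a controller with
ratio $C$ satisfies $M_i(\omega_i-\omega_i^0)^2\le CJ^*(p)/2$. Suppose every
protected bus has inertia and its free response stays at least
$\sqrt{CJ^*(p)/(2M_i)}$ below $\bar\omega$. Then the controller respects both
limits, and its guarantee also holds against the two-sided optimum. Some
condition on the disturbance is needed for this, as the next result shows.

\begin{proposition}[No finite ratio for two-sided limits]
In the linearized model, suppose that $\Iw$ contains at least two buses and
that safety means $\omega_i\in[\wl,\bar\omega]$ for all $i\in\Iw$. Then no
safe controller with a finite horizon has a finite ratio.
\end{proposition}

\begin{proof}
Let $1,2\in\Iw$, and write
$\pi(\theta)=\theta_1/\sqrt{E_1}-\theta_2/\sqrt{E_2}$. Choose a trajectory
$\theta^*$ of \eqref{eq:dev} that moves smoothly on $[0,1]$ from rest to a
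constant with $\pi(\theta^*)<0$, stays there until time $2+T$, and has no
input afterwards. Scale it so that $E^{-1/2}y^*$ lies within the limits on
$[0,1]$.

Let $\hat\omega=(\wl,\bar\omega,0,\dots,0)$. Choose the free response
$\omega^0=0$ on $[0,1]$, $\omega^0=(t-1)\hat\omega$ on $[1,2]$, and
$\omega^0=\hat\omega-E^{-1/2}y^*$ afterwards. The input $v^*$ of $\theta^*$ is
safe and has finite effort. Up to time $2+T$, this disturbance agrees with one
whose free response stays at $\hat\omega$ and has $J^*=0$. A controller with
finite ratio is therefore idle on $[0,2]$.

For $t\ge2$ its frequency is $\hat\omega+E^{-1/2}(y-y^*)$. Safety then forces
$\pi(\theta-\theta^*)$ to be nondecreasing, and its value at time $2$ is
positive. So $L^{1/2}(\theta-\theta^*)\notin L^2$, and
Lemma~\ref{lem:energy}(iii) shows that the controller has infinite effort.
\end{proof}

\section{Conclusions}

For fully actuated, linearized networks with exact forecasts, we have
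determined how the worst-case price of enforcing a lower frequency limit
scales with size, inertia, and horizon, and also with connectivity when
$T\ge\tau$. Without inertia the price is exactly $(1+\sqrt N)/2$, and one
broadcast signal suffices to attain it. The lower bounds persist for nonlinear
flows, while the upper bounds have been extended to them only for small
signals. Our bounds are tight over classes of networks, and they do not
identify the optimal ratio of each particular network, such as a uniform
planar grid. Other open problems are a broadcast controller of the optimal
order for networks with inertia, and the effects of partial actuation, input
limits, and forecast errors.

\end{document}
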